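# A Short Proof of the PAC Guarantee for Partially Observable Bilinear Actor-Critic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Uehara, Sekhari, Lee, Kallus and Sun (2022), the PAC guarantee of their algorithm PROVABLE. The Bellman errors of the iterates form a low-rank matrix whose entries below the diagonal are small. One application of Hadamard's inequality shows that few diagonal entries can be large, and this replaces the elliptical potential argument. We keep the hypotheses, the number of samples and the error bound, including its constant. One correction is needed. The original algorithm returns a random iterate, and we show by example that the guarantee is false for that output. We prove it for the iterate with the smallest empirical Bellman error, which requires no new data.

## 1 Introduction

Reinforcement learning in a partially observable system can require exponentially many samples, so efficient algorithms need structural assumptions. Uehara et al. [USL+22] introduced such a structure, the *PO-bilinear actor-critic class*, which includes observable tabular POMDPs, linear quadratic Gaussian control and predictive state representations. Their main theorem says that an optimistic algorithm competes with the best policy in a given class after $\tilde O(Hd)$ iterations, where $H$ is the horizon and $d$ is the rank.

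Optimism and a telescoping sum reduce the theorem to showing that few iterations have a large Bellman error. The simplest argument we know of for this step is the elliptical potential method, as used in [DKL+21]. It introduces regularized Gram matrices, applies Cauchy–Schwarz in the norms defined by them and their inverses, and follows their determinants through rank-one updates. It then tunes the regularizer and solves an implicit inequality for the number of iterations. This leads to our question:

> *Can the guarantee be read directly from the matrix of Bellman errors, with no potential to track?*

It can. Our results are as follows, and Table 1 compares the arguments.

**One determinant.** Record in row $t$ and column $s$ the Bellman error of iterate $t$ under the roll-in policy of iterate $s$. This matrix has rank at most $d$, and the algorithm forces it to be small below the diagonal. Its upper triangular part is therefore small on a subspace of codimension at most $d$, and so has a small determinant. That determinant is the product of the on-policy Bellman errors, which are the quantities we need to bound.

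**The output rule.** The algorithm in the arXiv version of [USL+22] returns a randomly chosen iterate. For a uniform choice the stated guarantee is false (Proposition 1). We change only this last line, and obtain the stated bound from the same data. We also show that more than half of the iterates satisfy the bound.

**Discriminators.** The same argument applies to the generalized class of [USL+22, Section 7] (Theorem 2).

| | Volumetric [JKA+17] | Elliptical potential [DKL+21, USL+22] | This paper |
|---|---|---|---|
| Auxiliary object | A sequence of enclosing ellipsoids | A sequence of regularized Gram matrices and their inverses | One triangular matrix |
| Work per iteration | Volume of an ellipsoid cut by a slab | Weighted Cauchy–Schwarz and a rank-one update | None |
| Final step | Compare the first and last volumes | Determinant–trace inequality, then solve $T\ge a\ln(bT)$ | Hadamard and AM–GM |

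*Table 1: Three ways to bound the number of iterations with a large Bellman error.*

### 1.1 Related Works

**Optimism under low Bellman rank.** The reduction to on-policy Bellman errors comes from Jiang et al. [JKA+17]. So does the idea of counting large errors separately at each level, and our output rule is modeled on their stopping test. Du et al. [DKL+21] replaced their volumetric argument by the elliptical potential, and [USL+22] follows that approach. See [FR23] for an exposition. Our Lemma 1 is this standard reduction, proved again for completeness.

**Potential arguments.** The bounds on the eluder dimension of linear classes in [RV13, LKFS22] also follow the determinant of a regularized Gram matrix. Other versions of the potential lemma appear in [CVA20, GSJ22]. The potential method extends to infinite-dimensional features through information gain. The theorem studied here concerns finite rank, and we treat only that case.

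**Ranks of perturbed matrices.** Alon [Alo09] showed that perturbed identity matrices have high rank. The closest work to our Lemma 2 is the recent preprint [PTM26], which proves rank lower bounds for perturbed triangular matrices. We therefore claim no novelty for that phenomenon. The proof there uses the rank-one update formula for determinants, which ours does not need. Bounding a determinant by Hadamard's inequality and AM–GM is a known device in linear circuit complexity and matrix rigidity; see Pudlák [Pud00] and the exposition with orthonormal bases in [Juk]. Our contribution is to apply that device to the triangular part of the Bellman error matrix.

### 1.2 Organization

Sections 2 and 3 recall the setting of [USL+22]. Section 4 states the algorithm, the main theorem and the counterexample, and Section 5 states the generalization. Appendix A contains the whole proof of the main theorem. Appendices B and C prove the other two statements.

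## 2 Preliminary

Consider an episodic POMDP with horizon $H$ and finite action set $\mathcal A$. At step $h$ a hidden state $s_h$ emits an observation $o_h$. The agent plays $a_h$ and receives $r_h$, and the state moves to $s_{h+1}$. Let $z_{h-1}$ consist of the last $M$ observation-action pairs before step $h$, or all of them if there are fewer. Put $\bar z_h=(z_{h-1},o_h)$, so that $\bar z_1=o_1$.

An $M$-memory policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid\bar z_h)$. Its value and value functions are
$$
J(\pi)=\mathbb E\Big[\sum_{h=1}^H r_h;\ a_{1:H}\sim\pi\Big],\qquad
V_h^\pi(z_{h-1},s_h)=\mathbb E\Big[\sum_{h'=h}^H r_{h'}\,\Big|\,z_{h-1},s_h;\ a_{h:H}\sim\pi\Big].
$$

**Function approximation.** The learner has a class $\Pi$ of $M$-memory policies and a class $\mathcal G$ of critics $g=(g_1,\dots,g_H)$, where $g_h$ is a real function of $\bar z_h$. We set $g_{H+1}=0$. The benchmark is $\pi^\star\in\arg\max_{\pi\in\Pi}J(\pi)$. As in [USL+22], maxima are assumed to be attained.

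**Additional notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb E_{\mathcal D}$ for the average over a dataset $\mathcal D$, and $\|\cdot\|$ for the Euclidean norm. For a matrix $Y$, the sum of its squared entries is $\|Y\|_F^2$. This equals $\sum_j\|Yv_j\|^2$ for every orthonormal basis $(v_j)$. Hadamard's inequality states that $|\det(x_1,\dots,x_n)|\le\prod_j\|x_j\|$ for $x_1,\dots,x_n\in\mathbb R^n$.

## 3 Value Link Functions and PO-bilinear Classes

Both definitions in this section are from [USL+22].

**Definition 1 (Value link function).** A critic $g^\pi$ is a value link function for $\pi$ if, for all $h$, $z_{h-1}$ and $s_h$,
$$
\mathbb E[g_h^\pi(\bar z_h)\mid z_{h-1},s_h]=V_h^\pi(z_{h-1},s_h).
$$

In particular, $\mathbb E[g_1^\pi(o_1)]=J(\pi)$. The Bellman error of a pair $(\pi,g)$ under a roll-in policy $\pi'$ is
$$
\mathrm{Br}_h(\pi,g;\pi')=\mathbb E\big[g_h(\bar z_h)-r_h-g_{h+1}(\bar z_{h+1});\ a_{1:h-1}\sim\pi',\ a_h\sim\pi\big].
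$$

**Definition 2 (PO-bilinear AC class).** The model is a PO-bilinear actor-critic (AC) class of rank $d$ if $\mathcal G$ contains a value link function $g^\pi$ for each $\pi\in\Pi$, and there are maps $W_h:\Pi\times\mathcal G\to\mathbb R^d$ and $X_h:\Pi\to\mathbb R^d$ with
$$
\mathrm{Br}_h(\pi,g;\pi')=\langle W_h(\pi,g),X_h(\pi')\rangle,\qquad W_h(\pi,g^\pi)=0
$$
for all $\pi,\pi'\in\Pi$, $g\in\mathcal G$ and $h\in[H]$.

## 4 Algorithm and Complexity

### 4.1 Algorithm

Steps 1 and 2 below are the algorithm of [USL+22]. Step 3 replaces its random output.

**Algorithm 1 (PROVABLE with a selected output).** The parameters are $m$, $T$ and $R$.

1. Take any $\pi^0\in\Pi$, and draw a dataset $\mathcal D^0$ of $m$ independent first observations.
2. For $t=0,\dots,T-1$:
   - For each $h\in[H]$, draw a dataset $\mathcal D_h^t$ of $m$ independent tuples $(\bar z_h,a_h,r_h,o_{h+1})$, with $a_{1:h-1}\sim\pi^t$ and $a_h$ uniform on $\mathcal A$. Put
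   $$
   \sigma_h^t(\pi,g)=\mathbb E_{\mathcal D_h^t}\Big[|\mathcal A|\,\pi_h(a_h\mid\bar z_h)\big(r_h+g_{h+1}(\bar z_{h+1})\big)-g_h(\bar z_h)\Big].
   $$
   - Let $(\pi^{t+1},g^{t+1})$ maximize $\mathbb E_{\mathcal D^0}[g_1(o_1)]$ over $\Pi\times\mathcal G$, subject to $\sigma_h^i(\pi,g)^2\le R$ for all $h\in[H]$ and $i\in[t]$. If no pair is feasible, take any pair.
3. Return $\hat\pi=\pi^{\hat t}$, where $\hat t$ minimizes $\sum_h|\sigma_h^t(\pi^t,g^t)|$ over $t\in[T-1]$.

Everything below also holds if the constraints with $i=0$ are imposed.

### 4.2 Sample Complexity

The weight $|\mathcal A|\pi_h(a_h\mid\bar z_h)$ turns an expectation over a uniform action into one over $a_h\sim\pi$. Hence, given the earlier iterations, $\sigma_h^t(\pi,g)$ has mean $-\mathrm{Br}_h(\pi,g;\pi^t)$. The statistical hypothesis of [USL+22] can thus be written as follows.

**Assumption 1 (Uniform convergence).** For each $t$, $h$ and $\delta\in(0,1)$, given the earlier iterations, with probability at least $1-\delta$,
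$$
\sup_{\pi\in\Pi,\,g\in\mathcal G}\big|\sigma_h^t(\pi,g)+\mathrm{Br}_h(\pi,g;\pi^t)\big|\le\epsilon_{gen,h}(\delta).
$$
Also, with probability at least $1-\delta$,
$$
\sup_{g\in\mathcal G}\big|(\mathbb E_{\mathcal D^0}-\mathbb E)[g_1(o_1)]\big|\le\epsilon_{ini,1}(\delta).
$$

We suppress the dependence of these radii on $m$, $\Pi$ and $\mathcal G$. As is implicit in [USL+22], $\epsilon_{gen,h}(\delta)$ is positive and nonincreasing in $\delta$.

**Theorem 1 (PAC guarantee).** *Consider a PO-bilinear AC class of rank $d$ with $\|X_h(\pi)\|\le B_X$ and $\|W_h(\pi,g)\|\le B_W$ for all $h,\pi,g$, and let Assumption 1 hold. Define*
$$
\tilde\epsilon_{gen}=\max_h\epsilon_{gen,h}\Big(\frac\delta H\Big),\qquad
L=\ln\Big(4Hd\Big(\frac{B_X^2B_W^2}{\tilde\epsilon_{gen}^2}+1\Big)\Big),\qquad
T=\lceil 2HdL\rceil,
$$
$$
\epsilon_{gen}=\max_h\epsilon_{gen,h}\Big(\frac{\delta}{TH+1}\Big),\qquad
\epsilon_{ini}=\epsilon_{ini,1}\Big(\frac{\delta}{TH+1}\Big),\qquad
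R=\epsilon_{gen}^2 .
$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$
J(\pi^\star)-J(\hat\pi)\le 5\,\epsilon_{gen}\sqrt{dH^2L}+2\epsilon_{ini},\tag{1}
$$
*and so do more than half of the iterates $\pi^1,\dots,\pi^T$. The algorithm draws $mTH$ tuples besides $\mathcal D^0$.*

The parameters, the data and the bound (1) are those of [USL+22, Section 5.2]. Sample complexities obtained by substituting values into that theorem therefore carry over to Algorithm 1.

**Remark 1 (Multi-step futures).** In the multi-step version of [USL+22], a critic also reads future observations generated by uniform actions. The on-policy Bellman errors still telescope, so Appendix A applies with the multi-step input of $g_1$ in place of $o_1$.

### 4.3 An Example Where the Random Output Fails

**Proposition 1.** *There is an instance with $H=2$ and $d=3$, satisfying the hypotheses of Theorem 1, with the following property. Let $\delta=1/m$ with $m$ large enough. For every initialization and tie-breaking rule, a uniform draw from $\pi^1,\dots,\pi^T$ violates (1) with probability greater than $\delta$. The same is true if $J(\hat\pi)$ is read as the mixture value $\frac1T\sum_{t\in[T]}J(\pi^t)$.*

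The gap in the original proof lies in its use of the potential lemma. With $\Sigma_{t,h}=\lambda I+\sum_{s<t}X_h(\pi^s)X_h(\pi^s)^\top$, it bounds $\sum_t\|X_h(\pi^t)\|^2_{\Sigma_{t,h}^{-1}}$ by a log-determinant ratio. That ratio equals $\sum_t\ln(1+\|X_h(\pi^t)\|^2_{\Sigma_{t,h}^{-1}})$, which can be far smaller for the small $\lambda$ used there.

## 5 Generalization to Discriminators

The general framework of [USL+22, Section 7] has a loss $l_h(\cdot\,;f,\pi,g)$ indexed by discriminators $f\in\mathcal F_h$. Each roll-in policy $\pi'$ determines a data distribution $P_h^{\pi'}$, obtained by following $\pi'$ and then an estimation policy. Put
$$
\ell_h(\pi,g;\pi')=\max_{f\in\mathcal F_h}\big|\mathbb E_{P_h^{\pi'}}[l_h(\cdot\,;f,\pi,g)]\big|.
$$

**Definition 3 (General PO-bilinear AC class).** Replace the two identities in Definition 2 by the following conditions, where $\zeta$ is nondecreasing and $\zeta(0)=0$:

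- (a) $|\mathrm{Br}_h(\pi,g;\pi)|\le|\langle W_h(\pi,g),X_h(\pi)\rangle|$;
- (b) $|\langle W_h(\pi,g),X_h(\pi')\rangle|\le\zeta(\ell_h(\pi,g;\pi'))$;
- (c) $\ell_h(\pi,g^\pi;\pi')=0$.

The algorithm now draws $\mathcal D_h^t$ from $P_h^{\pi^t}$, sets $\sigma_h^t(\pi,g)=\max_f|\mathbb E_{\mathcal D_h^t}[l_h(\cdot\,;f,\pi,g)]|$, and uses the constraints $\sigma_h^i(\pi,g)\le\epsilon_{gen}$. In Assumption 1, the radius $\epsilon_{gen,h}$ now bounds $\sup_{f,\pi,g}|(\mathbb E_{\mathcal D_h^t}-\mathbb E)[l_h]|$.

**Theorem 2 (Guarantee with discriminators).** *In this setting, take the norm bounds and parameters of Theorem 1, with $\zeta(\tilde\epsilon_{gen})>0$ in place of $\tilde\epsilon_{gen}$ in $L$. With probability at least $1-\delta$, more than half of the indices $t\in[T]$ satisfy*
$$
J(\pi^\star)-J(\pi^t)\le\zeta(2\epsilon_{gen})\sqrt{e\,dH^2L}+2\epsilon_{ini}.
$$

The bound stated in [USL+22, Section 7] is at least $\zeta(2\epsilon_{gen})\sqrt{2T\,dH^2L}+2\epsilon_{ini}$, so these iterates satisfy it too. To select one policy when returns lie in $[0,H]$, run each iterate for $m$ more episodes and keep the best average. By Hoeffding's inequality, this adds $H\sqrt{2\ln(2T/\delta)/m}$ to the error and $\delta$ to the failure probability.

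## 6 Summary

The PAC guarantee for PO-bilinear actor-critic classes follows from optimism, a telescoping sum and one determinant estimate. The original bound holds with its original constant and sample size once the output is selected from the data. It can fail when the output is drawn uniformly.

## A Proof of Theorem 1

Write $\epsilon=\epsilon_{gen}$. By Assumption 1 and a union bound over the $TH+1$ datasets, with probability at least $1-\delta$,
$$
\big|\sigma_h^t(\pi,g)+\mathrm{Br}_h(\pi,g;\pi^t)\big|\le\epsilon,\qquad
\big|(\mathbb E_{\mathcal D^0}-\mathbb E)[g_1(o_1)]\big|\le\epsilon_{ini}\tag{2}
$$
for all $0\le t<T$ and all $h,\pi,g$. We work on this event. For each $h$, define the $T\times T$ matrix $A^h$ by
$$
A^h_{ts}=\langle W_h(\pi^t,g^t),X_h(\pi^s)\rangle=\mathrm{Br}_h(\pi^t,g^t;\pi^s),\qquad t,s\in[T].
$$

**Lemma 1 (Optimism).** *Every program in Step 2 is feasible, and for all $t\in[T]$,*
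$$
J(\pi^\star)-J(\pi^t)\le\sum_{h=1}^H|A^h_{tt}|+2\epsilon_{ini}.
$$

*Proof.* The pair $(\pi^\star,g^{\pi^\star})$ has zero Bellman error, so by (2) it is always feasible. The choice of $g^t$ and (2) then give
$$
J(\pi^\star)=\mathbb E[g_1^{\pi^\star}(o_1)]\le\mathbb E[g_1^t(o_1)]+2\epsilon_{ini}.
$$
Finally, the sum $\sum_h\mathrm{Br}_h(\pi^t,g^t;\pi^t)$ telescopes to $\mathbb E[g_1^t(o_1)]-J(\pi^t)$. ∎

**Lemma 2 (A small diagonal entry).** *Let $0<\eta\le B$. Let $A\in\mathbb R^{n\times n}$ have rank at most $d$, with $|A_{ij}|\le B$ for all $i,j$ and $|A_{ij}|\le\eta$ for $j<i$. Then*
$$
\min_i|A_{ii}|\le\eta\sqrt n\,(B/\eta)^{d/n}.
$$

*Proof.* Write $A=U+N$, with $U$ upper triangular and $N$ strictly lower triangular, and let $k=\operatorname{rank}A$. Take an orthonormal basis $v_1,\dots,v_n$ whose last $n-k$ vectors span $\ker A$, so that $Uv_j=-Nv_j$ for $j>k$. Since $\det(Uv_1,\dots,Uv_n)=\pm\det U=\pm\prod_iA_{ii}$, Hadamard's inequality and then AM–GM give
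$$
\frac{\prod_iA_{ii}^2}{B^{2k}\eta^{2(n-k)}}
\le\prod_{j\le k}\frac{\|Uv_j\|^2}{B^2}\prod_{j>k}\frac{\|Nv_j\|^2}{\eta^2}
\le\left[\frac1n\left(\frac{\|U\|_F^2}{B^2}+\frac{\|N\|_F^2}{\eta^2}\right)\right]^n
\le n^n .
$$
The last step holds because each of the $n^2$ entries of $A$ contributes at most $1$ to the sum in parentheses. Take $2n$-th roots and use $k\le d$. ∎

**Counting the large errors.** Each $A^h$ has rank at most $d$ and entries at most $B_XB_W$ in absolute value. For $s<t$, the constraint $|\sigma_h^s(\pi^t,g^t)|\le\epsilon$ and (2) give $|A^h_{ts}|\le\eta:=2\epsilon$.

Put $n=\lfloor dL\rfloor\ge1$ and $B=\eta e^{n/(2d)}$. Since $\eta\ge\tilde\epsilon_{gen}$, $4>e$ and $n\ge d(L-1)$, the definition of $L$ gives
$$
B_X^2B_W^2\le\eta^2e^{L-1}\le B^2 .
$$
So Lemma 2 applies to every $n\times n$ principal submatrix of $A^h$, and finds in it a diagonal entry of absolute value at most $\eta\sqrt{en}$. Thus fewer than $n$ diagonal entries of $A^h$ are larger than this. As $Hn\le T/2$, more than half of the indices $t\in[T]$ satisfy
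$$
|A^h_{tt}|\le\eta\sqrt{e\,dL}\qquad\text{for all }h\in[H].\tag{3}
$$
By Lemma 1, these iterates satisfy (1), because $2\sqrt e<5$.

**The output.** Since $T\ge3$, some $t\le T-1$ satisfies (3). By (2), the choice of $\hat t$, and (2) again,
$$
\sum_h|A^h_{\hat t\hat t}|
\le\sum_h|\sigma_h^t(\pi^t,g^t)|+H\epsilon
\le H\epsilon\big(2\sqrt{e\,dL}+2\big)
\le5H\epsilon\sqrt{dL}.
$$
The last step uses $2\sqrt e<3.3$ and $2<1.7\sqrt{\ln4}\le1.7\sqrt{dL}$. Lemma 1 now gives (1) for $\hat\pi$. ∎

## B Proof of Proposition 1

**The instance.** There are four states $x,u_0,u_1,u_2$, each observed exactly. Take $H=2$, $M=0$ and $\mathcal A=\{0,1,2\}$. Episodes start at $x$, action $a$ moves $x$ to $u_a$, and each $u_a$ is absorbing. The reward is $r=\frac12\mathbf 1_{u_0}$, a function of the current state.

Let $\Pi=\{\pi^{(0)},\pi^{(1)},\pi^{(2)}\}$, where $\pi^{(a)}$ plays $a$ and then $0$. The policy $\pi^{(0)}$ has value $\frac12$, and the other two have value $0$. Let $\mathcal G=\mathcal G_1\times\mathcal G_2$ with
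$$
\mathcal G_1=\{2r+c\mathbf 1_x:\ c\in\{0,\tfrac12,1\}\},\qquad
\mathcal G_2=\{r,\ r+\mathbf 1_{u_1},\ r+\mathbf 1_{u_2}\}.
$$

**The hypotheses.** The value functions of $\pi^{(a)}$ are $(2r+r(u_a)\mathbf 1_x,\ r)\in\mathcal G$. They are link functions, and their Bellman errors vanish. Let $X_h(\pi^{(a)})$ be the unit vector with index $a$, and let $W_h(\pi,g)=(\mathrm{Br}_h(\pi,g;\pi^{(a)}))_{a=0,1,2}$. All Bellman errors lie in $[-1,1]$, so Definition 2 holds with $d=3$, $B_X=1$ and $B_W=\sqrt3$.

There are $27$ pairs $(\pi,g)$, and the terms averaged in $\sigma_h^t$ lie in $[-1,3]$. By Hoeffding's inequality, Assumption 1 holds with $\epsilon_{gen,h}(\delta)=\sqrt{8\ln(54/\delta)/m}$. Since $o_1=x$, we may take $\epsilon_{ini,1}=0$. For $\delta=1/m$ we get $T=O(\ln m)$, and the right side of (1) is $O(\ln m/\sqrt m)$.

**A bad iterate.** Take $m$ so large that $2\epsilon_{gen}<\frac12$, and work on the event (2). We claim that $\pi^1$ or $\pi^2$ has value $0$. Suppose instead that $\pi^1=\pi^2=\pi^{(0)}$, and choose $a\in\{1,2\}$ with $\pi^{(a)}\ne\pi^0$.

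The pair consisting of $\pi^{(a)}$ and the critic $(2r+\mathbf 1_x,\ r+\mathbf 1_{u_a})$ has zero Bellman error at both steps under the roll-ins $\pi^0$ and $\pi^1$. It is therefore feasible in the program that defines $(\pi^2,g^2)$, which forces $g_1^2(x)=1$. Every member of $\mathcal G_2$ equals $\frac12$ at $u_0$, so $\mathrm{Br}_1(\pi^2,g^2;\pi^1)=\frac12$. But the constraint and (2) bound this error by $2\epsilon_{gen}$, a contradiction.

Hence a uniform draw is $\frac12$-suboptimal with probability at least $(1-\delta)/T$, which exceeds $\delta$ for large $m$. Also, with probability at least $1-\delta$, the mixture is at least $\frac1{2T}$-suboptimal. Both gaps exceed the right side of (1) for large $m$. ∎

## C Proof of Theorem 2

The union bound now gives $|\sigma_h^t(\pi,g)-\ell_h(\pi,g;\pi^t)|\le\epsilon_{gen}$ in place of the first inequality in (2). Keep the definition $A^h_{ts}=\langle W_h(\pi^t,g^t),X_h(\pi^s)\rangle$.

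By (c), the pair $(\pi^\star,g^{\pi^\star})$ is always feasible. By (a), $|\mathrm{Br}_h(\pi^t,g^t;\pi^t)|\le|A^h_{tt}|$. So Lemma 1 holds with the same proof.

For $s<t$, the constraint gives $\ell_h(\pi^t,g^t;\pi^s)\le2\epsilon_{gen}$, so (b) yields $|A^h_{ts}|\le\eta:=\zeta(2\epsilon_{gen})$. Since $\eta\ge\zeta(\tilde\epsilon_{gen})$, we again have $B_X^2B_W^2\le\eta^2e^{L-1}$. The counting step of Appendix A therefore gives (3), with this $\eta$, for more than half of the indices $t\in[T]$. Lemma 1 completes the proof. ∎
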